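# Calibrated credible intervals from misspecified priors in Bayesian linear regression with low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional linear regression with a bounded signal-to-noise ratio, the posterior does not contract, and existing guarantees of nominal coverage need the prior, or the prior family, to be correct. We ask how much of the prior must be learned for credible intervals to be valid, and show that two scalars suffice. Take a product prior of the wrong shape, give it a flat location parameter, and convolve it with a Gaussian whose variance is fitted by marginal likelihood. Credible intervals for delocalized linear statistics then have at least nominal average coverage, and exactly nominal coverage when the fitted variance is positive. If a scale is also fitted and the fit is interior, the intervals are asymptotically no longer than those of optimally tuned ridge regression. We prove this for Gaussian designs up to the proportional regime, and for deterministic Mean-Field designs with no high-temperature, eigenvector or symmetry condition. Conversely, a regular prior family that is not tangent to both translation and Gaussian convolution undercovers under arbitrarily mild misspecification.

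## 1. Introduction

Suppose that we observe
$$y=X\beta^\star+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad \Sigma:=X^\top X,\tag{1.1}$$
where $X$ is $n\times p$ and a known noise level has been absorbed into $X$ and $y$. When $\|\Sigma\|$ stays bounded as $p\to\infty$, the posterior under an i.i.d. prior $\mu$ depends on $\mu$ even in the limit.

Lee, Deb and Mukherjee (2025a) proved central limit theorems for delocalized linear statistics $q^\top\beta$ in this regime. They also computed the coverage of credible intervals when the true coefficients are drawn from another law $\mu^\star$. The coverage is nominal if $\mu=\mu^\star$, and may fall below the nominal level otherwise. Lee and Deb (2026) estimated the prior within a parametric family, and obtained valid intervals when the family contains $\mu^\star$ and $p\ll n^{2/3}$.

The classical Bernstein–von Mises theorem does not need the prior to be right. This suggests a question: *can a prior that stays wrong in the limit give the right coverage for every $\mu^\star$, and what must it learn from the data to do so?*

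The case $X=\sqrt d\,I_p$ points to the answer. Let $Y=\beta_1^\star+Z/\sqrt d$, with $Z$ standard normal, and let $f$ be the density of $Y$ under the working prior. Tweedie's formulas and Stein's lemma give
$$\mathbb E(\text{posterior mean}-\beta^\star_1)^2-\mathbb E(\text{posterior variance})=d^{-2}\,\mathbb E\,\frac{f''(Y)}{f(Y)}.\tag{1.2}$$
By the heat equation, $f''/(2f)$ is the score for the variance of a Gaussian convolved with the prior. Fitting that variance by likelihood therefore cancels (1.2), however wrong the prior is in other respects. This leads us to the working prior
$$\beta_i=m+a\,\xi_i+\sqrt t\,Z_i,\qquad \xi_i\overset{\rm iid}\sim\mu,\quad Z_i\overset{\rm iid}\sim N(0,1).\tag{1.3}$$
It is less clear that one scalar equation can calibrate every delocalized direction of a dependent posterior, or that anything survives when $p\asymp n$. We prove both.

### 1.1. Main contributions

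- **Theorem 3.1** treats Gaussian designs with $\limsup p/n<1$, at any signal strength and for any log-concave $\mu$. The squared error of the posterior mean matches the posterior variance whenever the fitted $t$ is positive, and is asymptotically no larger otherwise. Both the posterior and the error of its mean satisfy CLTs.
- **Theorem 3.2** gives the same conclusions, with explicit variances, for deterministic Mean-Field designs and any compactly supported $\mu$. It needs none of the high-temperature, approximate eigenvector and symmetry conditions of Lee, Deb and Mukherjee (2025a, Theorems 3.4 and 4.1).
- **Corollary 4.1** gives the coverage guarantee and the comparison with ridge regression.
- **Theorem 4.2** shows that neither $m$ nor $t$ can be dropped.

Several ingredients have a history. Identity (1.2) is known in loss estimation (Stein, 1981; Fourdrinier and Strawderman, 2003). Gaussian working priors give linear estimators whose variances depend only on second moments. This underlies Jiang (1996) and the coordinatewise intervals of Morris (1983) and Armstrong, Kolesár and Plagborg-Møller (2022). Priors with an added Gaussian component are used in genetics (Zhou, Carbonetto and Stephens, 2013), and Kim and Sen (2026) use them for nonparametric estimation of the prior.

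Krzakala et al. (2012) related parameter learning to the Nishimori conditions. Grünwald and van Ommen (2017) noted that a fitted noise variance matches prediction error under misspecification. In the proportional regime, Barbier et al. (2021) and Sáenz and Sur (2026) study fixed misspecified priors, and Fan et al. (2025) study adaptively fitted ones. We know of no earlier result giving nominal coverage from a misspecified non-Gaussian prior family in this regime, or characterizing the families that achieve it.

### 1.2. Notation

We write $\mathbf 1$ for the all-ones vector and $P=I-\mathbf 1\mathbf 1^\top/p$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $d_{BL}$ is the bounded-Lipschitz distance. A deterministic unit vector $q$ is *delocalized* if $\|q\|_\infty\to0$, and is a *contrast* if $q^\top\mathbf 1=0$. Conditional laws converge in probability. The constants $c,C$ do not depend on $p$, and "w.h.p." means with probability tending to one.

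## 2. Setup and preliminary results

### 2.1. The working posterior

Fix $0<a_0\le a_1$ and let $\vartheta=(a,t)$ range over $\Theta=[a_0,a_1]\times[0,\infty)$. Taking $a_0=a_1$ fixes the scale. Let $\mu_\vartheta$ be the law of $a\xi_1+\sqrt tZ_1$, and give $m$ the flat prior. With $y_X$ the projection of $y$ on the range of $X$, the marginal likelihood is proportional to
$$F(\vartheta)=\int_{\mathbb R}\int e^{-\|y_X-X(\gamma+m\mathbf 1)\|^2/2}\,\mu_\vartheta^{\otimes p}(d\gamma)\,dm .$$
Let $\nu_\vartheta$ be the corresponding posterior of $\beta=\gamma+m\mathbf 1$. Let $\hat\vartheta=(\hat a,\hat t)$ be the lexicographically smallest maximizer of $F$, and put
$$\nu=\nu_{\hat\vartheta},\qquad \delta=\mathbb E_\nu[q^\top\beta].$$

The flat prior can be integrated out exactly.

**Lemma 2.1.** *Let $u=X\mathbf 1/\|X\mathbf 1\|$, $\tilde X=(I-uu^\top)X$, $\sigma_q=q^\top\mathbf 1/\|X\mathbf 1\|$ and $\tilde q=q-\sigma_qX^\top u$. Then $\tilde X\mathbf 1=0$ and $\tilde q^\top\mathbf 1=0$. The posterior of $\gamma$ is that of the model with design $\tilde X$, response $(I-uu^\top)y$ and prior $\mu_\vartheta^{\otimes p}$, and $F$ is proportional to the marginal likelihood of that model. Under the posterior,*
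$$q^\top(\beta-\beta^\star)=\tilde q^\top(\gamma-\beta^\star)+\sigma_q(u^\top\varepsilon+Z'),$$
*where $Z'\sim N(0,1)$ is independent of $\gamma$.*

### 2.2. Design and data generating assumptions

We consider two settings. In both, $\beta^\star$ is independent of $(X,\varepsilon)$.

**Assumption 2.1 (white noise setting).** The entries of $X$ are i.i.d. $N(0,d/n)$ for a fixed $d>0$, and $\kappa:=p/n\le\kappa_0<1$. The law $\mu$ has a log-concave density. The vector $\beta^\star$ is a uniformly random rearrangement of a deterministic vector with $\sum_i(\beta_i^\star)^4=O(p)$.

By conditioning on order statistics, this covers i.i.d. coefficients with four moments.

**Assumption 2.2 (Mean-Field design).** The matrix $X$ is deterministic. Write $\Sigma=\mathrm{Diag}(d_1,\dots,d_p)-A$, where $A$ has zero diagonal. For some fixed $d,L>0$,
$$\|\Sigma\|\le L,\qquad \|X\mathbf 1\|^2\ge p/L,\qquad \sum_i(d_i-d)^2\to0,\qquad \alpha_p:=\max_i\sum_jA_{ij}^2=o(p^{-1/2}).$$

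The last two conditions are those of Lee, Deb and Mukherjee (2025a, Theorem 4.1), and the second makes $m$ identifiable. Their condition $\limsup\|A\|_{4\to4}<1$ has been replaced by an arbitrary bound on $\|\Sigma\|$.

Let $f_{m,\vartheta}$ be the density of $m+a\xi_1+\sqrt{t+1/d}\,Z$. With $Y=\beta_1^\star+Z/\sqrt d$, set $K(m,\vartheta)=\mathbb E\log f_{m,\vartheta}(Y)$.

**Assumption 2.3 (prior and truth for Mean-Field designs).** The law $\mu$ is nondegenerate and supported in $[-1,1]$. The $\beta_i^\star$ are i.i.d. from a sub-Gaussian law $\mu^\star$. The function $K$ has a unique maximizer $\theta^\star=(m^\star,a^\star,t^\star)$ on $\mathbb R\times\Theta$, and $K(\theta)\le K(\theta^\star)-c\|\theta-\theta^\star\|^2$ for $\theta\in\mathbb R\times\Theta$ near $\theta^\star$.

This is the usual requirement of a well-separated pseudo-true parameter. It does not ask $\mu^\star$ to be close to the working family.

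**Lemma 2.2.** *In either setting there are constants $T,C$ such that $\hat t\le T$ and $F(\hat\vartheta)\ge e^{-Cp}$ w.h.p.*

We write $\Theta_T=[a_0,a_1]\times[0,T]$.

### 2.3. The scalar problem

Under Assumption 2.3, let $s=(\log f_{\theta^\star})'$ and define
$$\phi=Y+\frac{s(Y)}d-\beta_1^\star,\qquad \upsilon=\frac1d+\frac{\mathbb Es'(Y)}{d^2},\qquad \Delta=\mathbb E\phi^2-\upsilon,\qquad \rho=\frac1\upsilon-d .$$
Thus $\phi$ is the error of the scalar posterior mean, and $\upsilon$ is the average posterior variance.

**Lemma 2.3.**

*(a) We have $\mathbb E\phi=0$ and $\Delta=2d^{-2}\partial_tK(\theta^\star)\le0$. Moreover $\Delta=0$ if $t^\star>0$ or if $\mu^\star$ belongs to the working family.*

*(b) We have $0<d\upsilon<1$, and hence $\rho>0$.*

*(c) If $t^\star>0$ and $a_0<a^\star<a_1$, then $\rho>1/\mathrm{Var}(\mu^\star)$.*

## 3. Main results: limiting distributions for the linear statistic and the posterior mean

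### 3.1. White noise design

Define the realized error and the posterior spread per coordinate by
$$\hat M=p^{-1}\|\mathbb E_\nu\beta-\beta^\star\|^2,\qquad \hat V=p^{-1}\mathrm{Tr}\,\mathrm{Cov}_\nu(\beta).$$
With $q_0=q^\top\mathbf 1/\sqrt p$ and $k_q=1-(1-\kappa)q_0^2$, put
$$\hat v=k_q\hat V+q_0^2/d,\qquad \hat\tau^2=k_q\hat M+q_0^2/d.$$
Finally, let $v^\star=\|P\beta^\star\|^2/p$, and let $V_{\rm ridge}\ge 0$ solve
$$V+\frac{v^\star dV}{1+\kappa dV}=v^\star.$$
This is the asymptotic risk per coordinate of optimally tuned ridge regression (Dicker, 2016).

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $q$ is delocalized.*

*(a) We have $\hat M\le\hat V+o_P(1)$ and $(\hat M-\hat V)\,1\{\hat t>0\}\to0$ in probability.*

*(b) The variances $\hat v$ and $\hat\tau^2$ are bounded away from $0$ and $\infty$ w.h.p. With $\beta\sim\nu$,*
$$\frac{q^\top\beta-\delta}{\sqrt{\hat v}}\ \Big|\ y,X\ \xrightarrow{d}N(0,1),\qquad \frac{\delta-q^\top\beta^\star}{\hat\tau}\ \Big|\ \hat\vartheta\ \xrightarrow{d}N(0,1).$$

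*(c) On the event $\{\hat t>0,\ a_0<\hat a<a_1\}$, we have $\hat V\le V_{\rm ridge}+o_P(1)$.*

The theorem does not require $\hat\vartheta$ to converge, nor any system of fixed point equations to have a unique solution. It rests on the following extension of (1.2), which holds uniformly on $\Theta_T$:
$$\frac2p\,\partial_t\log F(\vartheta)=d^2\omega^2(\kappa+2\omega-1)\,\big(M(\vartheta)-V(\vartheta)\big)+o_P(1).\tag{3.1}$$
Here $M$ and $V$ are the expected error and spread under $\nu_\vartheta$, and $\omega=\omega(\vartheta)\in[1-\kappa,1]$.

**Remark 3.1 (When is $\hat t>0$?).** Suppose $\mu$ is supported in $[-1,1]$. On $\{\hat t=0\}$ we have $\hat V\le a_1^2+o_P(1)$ and $\sqrt{\hat M}\ge\sqrt{v^\star}-a_1$. So part (a) forces $\hat t>0$ w.h.p. whenever $\liminf v^\star>4a_1^2$, whatever the shape of the coefficient distribution.

### 3.2. Mean-Field designs at all temperatures

Define
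$$v_p=q^\top(\Sigma+\rho P)^{-1}q,\qquad \tau_p^2=v_p+\frac{\Delta}{\upsilon^{2}}\,\|P(\Sigma+\rho P)^{-1}q\|^2 .$$

**Theorem 3.2.** *Suppose Assumptions 2.2 and 2.3 hold and $q$ is delocalized. Then $\hat\vartheta\to(a^\star,t^\star)$ in probability, $v_p$ is bounded away from $0$ and $\infty$, and, with $\beta\sim\nu$,*
$$\frac{q^\top\beta-\delta}{\sqrt{v_p}}\ \Big|\ y\ \xrightarrow{d}N(0,1),\qquad d_{BL}\big(\delta-q^\top\beta^\star,\,N(0,\tau_p^2)\big)\to0 .$$

The gap $\tau_p^2-v_p$ is a nonnegative multiple of the single number $\Delta$. This is why one hyperparameter calibrates all directions together.

**Remark 3.2 (No phase transition).** For a contrast with $Aq=\lambda q$, we recover the variance $\upsilon/(1-\lambda\upsilon)$ of Lee, Deb and Mukherjee (2025a). For a fixed misspecified prior, $\lambda\upsilon$ can reach one at low temperature. Here it cannot: $\Sigma\succeq0$ gives $\lambda\le d+o(1)$, and fitting $t$ gives $d\upsilon<1$. Thus their two-way ANOVA example, which needed noise variance above $1/2$, is now covered at every noise level. This includes its unidentified contrast, for which $v_p=1/\rho$.

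## 4. Application: Bernstein–von Mises analogs

Let $\mathcal I$ be the equal-tailed $(1-\alpha)$ credible interval for $q^\top\beta$ under $\nu$, and let $c_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. As in Lee, Deb and Mukherjee (2025a), coverage is averaged over $\beta^\star$. In the white noise setting it is also averaged over $X$.

**Corollary 4.1.** *In either setting, for every delocalized $q$,*
$$\liminf_p\,\mathbb P(q^\top\beta^\star\in\mathcal I)\ge1-\alpha .$$

*(a) Under Assumption 2.1,*
$$\mathbb P(q^\top\beta^\star\in\mathcal I,\ \hat t>0)=(1-\alpha)\,\mathbb P(\hat t>0)+o(1).$$
*On the event of Theorem 3.1(c), the length of $\mathcal I$ is at most $2c_{\alpha/2}(k_qV_{\rm ridge}+q_0^2/d)^{1/2}+o_P(1)$.*

*(b) Under Assumptions 2.2 and 2.3, the coverage is $2\Phi(c_{\alpha/2}\sqrt{v_p}/\tau_p)-1+o(1)$. It tends to $1-\alpha$ if $t^\star>0$ or if $\mu^\star$ belongs to the working family. If $t^\star>0$ and $a_0<a^\star<a_1$, the length of $\mathcal I$ is at most the ridge length*
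$$2c_{\alpha/2}\big\{q^\top\big(\Sigma+P/\mathrm{Var}(\mu^\star)\big)^{-1}q\big\}^{1/2}+o_P(1).$$

So at an interior fit, a wrong choice of $\mu$ costs nothing relative to the Gaussian prior, in either coverage or length.

Could other hyperparameters do the same job? The answer is negative already for $X=\sqrt d\,I_p$. Let $\{\pi_\theta\}$ be a family of priors indexed by a compact convex subset of $\mathbb R^k$, where $k=0$ is allowed. Let $f_\theta$ be the density of $\pi_\theta*N(0,1/d)$. Call the family *regular at an interior point $\theta_0$* if the following hold:

- the family is identifiable, with nonsingular Fisher information at $\theta_0$;
- $\log f_\theta(y)$ is smooth, and it and its derivatives are polynomially bounded in $y$, uniformly in $\theta$;
- $\pi_{\theta_0}$ has all moments, and its support has an accumulation point.

Let $\mathcal T=\mathrm{span}\{\partial_{\theta_j}f_{\theta_0}\}$. Consider the credible intervals obtained by plugging in the maximum marginal likelihood estimator of $\theta$.

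**Theorem 4.2.** *Let the family be regular at $\theta_0$. Each statement below holds for some bounded $g$ with $\int g\,d\pi_{\theta_0}=0$ and all small $\epsilon>0$, when $\beta_i^\star\overset{\rm iid}\sim(1+\epsilon g)\pi_{\theta_0}$.*

*(a) If $f_{\theta_0}''\notin\mathcal T$, the coverage for every delocalized contrast converges to a limit smaller than $1-\alpha$.*

*(b) If $f'_{\theta_0}\notin\mathcal T$, the coverage for $q=\mathbf 1/\sqrt p$ converges to $0$.*

**Example 4.1.** Let $\hat\pi$ be the characteristic function of $\pi_{\theta_0}$. For a location–scale family, $f''_{\theta_0}\in\mathcal T$ reads
$$x^2\hat\pi(x)=ic_1x\hat\pi(x)+c_2x\hat\pi'(x),$$
which forces $\pi_{\theta_0}$ to be Gaussian. If instead the derivatives $\partial_{\theta_j}\pi_{\theta_0}$ are finite signed measures, the condition makes $x^2\hat\pi(x)$ bounded, so $\pi_{\theta_0}$ has no atom. Hence regular non-Gaussian location–scale families, and regular spike-and-slab families with a fitted weight and slab density, can all undercover.

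## 5. Proof overview and technical challenges

For Theorem 3.1, log-concavity gives concentration of overlaps, as in Talagrand (2011, Chapter 3) and Barbier et al. (2021). We make this uniform in $\vartheta$. Gaussian integration by parts then yields (3.1) without solving for any order parameter. The CLTs follow from exchangeability of the columns and the combinatorial CLT.

For Theorem 3.2, the difficulty is that the Mean-Field objective need not be concave. We first localize the posterior, using that $\theta^\star$ is a global maximizer in the location parameter. This step splits $A$ into a low-rank part and a small part, as in Koehler, Lee and Risteski (2022). We then linearize around conditional means, following Chatterjee (2007) and Lee, Deb and Mukherjee (2025b). Their $\ell_4$ high-temperature condition is replaced by an $\ell_{4/3}\to\ell_4$ bound, which follows from the bound on $\alpha_p$.

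## 6. Discussion

In these models, valid inference on linear statistics requires fitting only a location and a Gaussian variance. The shape of the prior affects the length of the intervals.

Our results have limits. They concern average coverage of delocalized statistics, and say nothing about single coordinates or a fixed ordering of $\beta^\star$. When $\hat t=0$ we prove only that the intervals are conservative. Theorem 3.1 leaves open the case $p\ge n$, as well as priors that are not log-concave, where overlaps may fail to concentrate. Theorem 3.2 needs nearly equal column norms, and unequal norms presumably call for more hyperparameters.

## Appendix A. Preliminaries

### A.1. Standard tools

**(T1)** Suppose a law has density $e^{-x^\top Hx/2}$ times a log-concave function, with $H\succeq\lambda I\succ0$. Then its covariance is at most $H^{-1}$, and for $k\ge2$,
$$\|f-\mathbb Ef\|_{L^k}\le C_k\lambda^{-1/2}\big\|\,\|\nabla f\|\,\big\|_{L^k}$$
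(Brascamp and Lieb, 1976; Bakry, Gentil and Ledoux, 2014).

**(T2)** Let $b,z\in\mathbb R^p$ each sum to zero, with $\|b\|\le1$ and $\|b\|_\infty\to0$. Suppose the empirical laws of the $z_i^2$ are uniformly integrable. For a uniform permutation $\pi$,
$$d_{BL}\Big(\sum_ib_iz_{\pi(i)},\,N(0,\|b\|^2\|z\|^2/p)\Big)\to0$$
(Hájek, 1961).

**(T3)** Let $z\sim N(0,\Gamma)$. The total variation distance from $f(z)$ to the normal law with the same mean and variance is at most
$$2\sqrt5\,\|\Gamma\|^{3/2}\sup\|\nabla f\|\,\sup\|\nabla^2f\|\,/\,\mathrm{Var}f(z)$$
(Chatterjee, 2009, Theorem 2.2).

**(T4)** Let $x$ have independent, centered, uniformly sub-Gaussian coordinates. For $\|H\|\le c$,
$$\log\mathbb Ee^{x^\top Hx}\le C\sum_i|H_{ii}|+C\|H\|_F^2$$
(Rudelson and Vershynin, 2013, proof of Theorem 1.1).

**(T5)** Let $G$ be an $n\times p$ standard Gaussian matrix with $n\ge p+4$. For $x\ge1$,
$$\mathbb P\Big(\|G^\dagger\|\ge \frac{e\sqrt n\,x}{n-p+1}\Big)\le x^{-(n-p+1)}$$
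(Halko, Martinsson and Tropp, 2011, Proposition 10.4).

### A.2. Proofs for Section 2

*Proof of Lemma 2.1.* Split $y-X\beta$ into its component along $u$ and the rest. Only the former involves $m$. Given $\gamma$, we get $m=\{u^\top(y-X\gamma)+Z'\}/\|X\mathbf 1\|$, and the integral over $m$ is the constant $\sqrt{2\pi}/\|X\mathbf 1\|$. Substituting for $m$ in $q^\top\beta$ gives the formula. ∎

*Proof of Lemma 2.2.* W.h.p. we have $\|\Sigma\|\le C$, $\mathrm{Tr}\,\Sigma\ge cp$, $\|X\mathbf 1\|^2\asymp p$ and $\|y_X\|^2\le Cp$. Jensen's inequality then gives $F(a_0,0)\ge e^{-Cp}$. Integrating out the Gaussian component of the prior gives
$$F(a,t)\le\det(I+t\tilde X^\top\tilde X)^{-1/2}\le(1+Ct)^{-cp},$$
by concavity of the logarithm. For large $T$, this is below $F(a_0,0)$ whenever $t>T$. ∎

*Proof of Lemma 2.3.* (a) We have $\mathbb Es(Y)=-\partial_mK(\theta^\star)=0$, so $\mathbb E\phi=0$. Stein's lemma gives $\mathbb E\phi^2=1/d+\mathbb E(2s'+s^2)/d^2$. Therefore
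$$\Delta=d^{-2}\,\mathbb E(s'+s^2)=d^{-2}\,\mathbb E(f''/f)=2d^{-2}\partial_tK(\theta^\star).$$
This is nonpositive at a maximizer, and zero if $t^\star>0$. If $f$ is the true density of $Y$, then $\mathbb E(f''/f)=\int f''=0$.

(b) By (a), $\mathbb Es'\le-\mathbb Es^2<0$. Also $\upsilon>0$, since it is an average of positive variances.

(c) Rescaling shows that $\ell=\log f_{m,\vartheta}$ satisfies
$$(y-m)\ell'+a\,\partial_a\ell+2(t+1/d)\,\partial_t\ell=-1.$$
At an interior maximizer this gives $\mathrm{Cov}(Y,s(Y))=-1$. Hence $-\mathbb Es'=\mathbb Es^2>1/\mathrm{Var}(Y)$. The inequality is strict because $f$ is not Gaussian, so $s$ is not affine. Substituting $\mathrm{Var}(Y)=\mathrm{Var}(\mu^\star)+1/d$ gives the claim. ∎

## Appendix B. Proof of Theorem 3.1

By translation equivariance, assume $\mathbf 1^\top\beta^\star=0$. Until Section B.3 we condition on $\beta^\star$; the expectations below do not depend on its ordering. Write $\langle\cdot\rangle$ for expectation over independent replicas $\beta^1,\beta^2,\dots$ from $\nu_\vartheta$, and put
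$$e=\beta-\beta^\star,\qquad r=y-X\beta=\varepsilon-Xe,\qquad g=X^\top r,\qquad \mathbf C=\mathrm{Cov}_{\nu_\vartheta}(\beta).$$
The symbol $\mathcal K$ denotes a changing function of $(X,\varepsilon)$, free of $\vartheta$, each of whose moments is bounded as $p\to\infty$. By (T5), both $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are of this type.

### B.1. Concentration

The prior density of $\beta$ is $\varpi(\beta)=\int\prod_i\mu_\vartheta(\beta_i-m)\,dm$. It is log-concave by Prékopa's theorem, so (T1) applies to $\nu_\vartheta$ with $H=\Sigma$.

Since $\varpi$ is invariant under permutations and under translation along $\mathbf 1$, it is maximal at $0$. Thus $\int\varpi(c\beta)e^{-\|r\|^2/2}d\beta$ is nonincreasing in $c>0$. Changing variables and differentiating at $c=1$ gives $\langle\beta^\top g\rangle\ge-p$, that is,
$$\langle\beta^\top\Sigma\beta\rangle\le p+\langle\beta\rangle^\top X^\top y.$$
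Together with (T1), this bounds every fixed posterior moment of $\|e\|^2/p$, $\|g\|^2/p$ and $\|r\|^2/n$ by $\mathcal K$.

For a test function $f$, let $I(f)=F(\vartheta)\langle f\rangle$. The heat equation and a dilation of $(m,a,\sqrt t)$ give
$$\begin{aligned}2\partial_tI(f)&=F\,\big\langle\mathrm{Tr}\nabla^2f+2g^\top\nabla f+f\,(\|g\|^2-\mathrm{Tr}\,\Sigma)\big\rangle,\\ (a\partial_a+2t\partial_t)I(f)&=F\,\big\langle f+\beta^\top\nabla f+f\,\beta^\top g\big\rangle.\end{aligned}\tag{B.1}$$

An *overlap* is either $r^l\cdot r^{l'}/n$, or $x^l\cdot w^{l'}/p$ with $x,w\in\{e,g,\beta^\star\}$.

**Lemma B.1.**

*(a) Every overlap $f$ satisfies $\mathbb E\langle(f-\mathbb E\langle f\rangle)^2\rangle\le C/p$, uniformly on $\Theta_T$.*

*(b) For overlaps of the second kind, $\sup_{\Theta_T}|\langle f\rangle-\mathbb E\langle f\rangle|\to0$ in probability.*

*(c) With $f_R=p^{-1}\sum_i(|(Pe)_i|-R)_+^2$, we have $\lim_{R\to\infty}\limsup_p\mathbb E\sup_{\Theta_T}\langle f_R\rangle=0$.*

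*Proof.* (a) Let $G=(\varepsilon,\sqrt{n/d}\,X)$, a standard Gaussian array. The Jacobians of $e$, $r$ and $g$ in $(\beta,G)$ have operator norm at most $\mathcal K(1+\|e\|/\sqrt n+\|r\|/\sqrt n)$. Therefore
$$\langle\|\nabla_\beta f\|^2+\|\nabla_Gf\|^2\rangle\le\mathcal K/p,$$
and (T1) bounds the posterior variance of $f$ by $\mathcal K/p$.

Along a unit direction $(\dot\varepsilon,\dot G)$, the log-likelihood has derivative $-r^\top(\dot\varepsilon-\sqrt{d/n}\,\dot Ge)$. By (T1), this has posterior variance at most $\mathcal K$. Hence
$$\|\nabla_G\langle f\rangle\|\le\langle\|\nabla_Gf\|\rangle+\mathcal K\langle\|\nabla_\beta f\|^2\rangle^{1/2}.\tag{B.2}$$
Applying (T1) to $G$ finishes part (a).

(b) These overlaps also satisfy $\|\nabla_\beta^2f\|\le\mathcal K/p$. The posterior variances of $\|g\|^2$ and $\beta^\top g$ are at most $\mathcal Kp$. Apply (B.1) to each replica and use Cauchy–Schwarz. Since $a\ge a_0$, we find that $\vartheta\mapsto\langle f\rangle$ is $\mathcal K$-Lipschitz on $\Theta_T$. Now apply (a) on a finite net.

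(c) By (T1) and (B.2),
$$\mathbb E\big\langle((Pe)_i-\mathbb E\langle (Pe)_i\rangle)^4\big\rangle\le C.$$
The Jacobian of $\langle e\rangle$ in $\beta^\star$ is $\mathbf C\Sigma-I$, so $\beta^\star\mapsto\mathbb E\langle e\rangle$ is $C$-Lipschitz. This map is also permutation equivariant. Swapping two coordinates therefore gives
$$|\mathbb E\langle e_i\rangle-\mathbb E\langle e_j\rangle|\le C|\beta_i^\star-\beta_j^\star|.$$
Thus $\mathbb E\langle\|Pe\|_4^4\rangle\le Cp$, and $\mathbb E\langle f_R\rangle\le C/R^2$. The argument for (b) shows that $\langle f_R\rangle$ is $\mathcal K$-Lipschitz in $\vartheta$, uniformly in $R$. Take a net, let $R\to\infty$, and then let the mesh tend to zero. ∎

### B.2. Proof of parts (a) and (c)

Write $[x,w]=\mathbb E\langle x\cdot w\rangle/p$. Let $\approx$ mean equality up to $o(1)$, uniformly on $\Theta_T$. Define
$$M=[e^1,e^2],\qquad V=[e^1,e^1]-M,\qquad S_1=\tfrac1n\mathbb E\langle r^1\cdot r^1\rangle,\qquad S_0=\tfrac1n\mathbb E\langle r^1\cdot r^2\rangle,$$
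and put $D=S_1-1$ and $\omega=S_0-D$. Then $1-\omega=\mathbb E\,\mathrm{Tr}(\Sigma\mathbf C)/n\in[0,\kappa]$, by (T1).

With $\varepsilon$ fixed, we have $\partial_{X_{ki}}r_k=-e_i$ and $\partial_{X_{ki}}(-\|r\|^2/2)=r_ke_i$. Let $w$ be one of $e^1,e^2,\beta^\star,g^1,g^2$. Integrate by parts in $X$, and use Lemma B.1(a) to replace the residual overlaps by their means. This gives
$$[g^1,w]\approx d\big\{D[e^1,w]+S_0[e^2,w]-2S_0[e^3,w]\big\}+\frac d{np}\,\mathbb E\Big\langle\sum_{k,i}r^1_k\,\partial_{X_{ki}}w_i\Big\rangle .$$
The last sum vanishes unless $w=g^l$, when it equals $p\,r^1\cdot r^l-g^1\cdot e^l$. The five choices of $w$ give
$$\begin{aligned}
[g^1,e^1]&\approx d(DV-\omega M),\\
[g^1,e^2]&\approx d(S_0V-\omega M),\\
[g^1,\beta^\star]&\approx-d\omega\,[e^1,\beta^\star],\\
[g^1,g^1]&\approx d\{D[g^1,e^1]-S_0[g^1,e^2]\}+dS_1,\\
[g^1,g^2]&\approx d\{(D-2S_0)[g^1,e^2]+S_0[g^1,e^1]\}+dS_0 .
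\end{aligned}\tag{B.3}$$

Integration by parts in $\varepsilon$ gives $\mathbb E\langle r\cdot\varepsilon\rangle/n=\omega$. Since $r^1\cdot r^l=r^1\cdot\varepsilon-g^1\cdot e^l$, it follows that
$$S_1=\omega-\kappa[g^1,e^1],\qquad S_0=\omega-\kappa[g^1,e^2].$$
Combining these with the first two lines of (B.3) gives
$$\omega(1+\kappa dV)\approx1,\qquad D\approx\kappa d\omega^2(M-V).\tag{B.4}$$
The fourth line of (B.3) now becomes
$$[g^1,g^1]-d\approx dD(1-2d\omega V)+d^2\omega^2(M-V)\approx d^2\omega^2(\kappa+2\omega-1)(M-V).$$
By (B.1), $2\partial_t\log F=\langle\|g\|^2\rangle-\mathrm{Tr}\,\Sigma$. So Lemma B.1(b) proves (3.1).

The coefficient of $M-V$ in (3.1) is at least $d^2(1-\kappa_0)^3$. At $\hat\vartheta$, the derivative $\partial_t\log F$ is nonpositive, and it vanishes if $\hat t>0$. Lemmas 2.2 and B.1(b) give $\hat M=M(\hat\vartheta)+o_P(1)$ and $\hat V=V(\hat\vartheta)+o_P(1)$. This proves (a).

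For (c), evaluate all these functions at $\hat\vartheta$ on the stated event, so that $\approx$ now holds in probability. Then $M\approx V$ and $D\approx0$. Consequently $[g^1,e^2]\approx0$ and $[g^1,e^1]\approx-d\omega V$.

Both partial derivatives of $F$ vanish, so (B.1) gives $\langle\beta^\top g\rangle=-1$. Hence $[g^1,\beta^\star]\approx d\omega V$, and the third line of (B.3) gives $[e^1,\beta^\star]\approx-V$. Therefore
$$[\beta^1,\beta^2]\approx v^\star-V,\qquad [g^1,\beta^2]\approx d\omega V,\qquad [g^1,g^2]\approx d\omega(1-d\omega V).$$
The Cauchy–Schwarz inequality for $\langle\beta\rangle$ and $\langle g\rangle$ gives $[g^1,\beta^2]^2\le[g^1,g^2][\beta^1,\beta^2]$. This simplifies to
$$V+v^\star d\omega V\le v^\star+o_P(1).$$
Insert (B.4). The left side of the equation defining $V_{\rm ridge}$ has slope at least one in $V$, so (c) follows.

### B.3. Proof of part (b)

*Nondegeneracy.* We have $\varpi\le C^p$, and $F(\hat\vartheta)\ge e^{-Cp}$ w.h.p. So the posterior density is at most $e^{Cp}$, and its entropy is at least $-Cp$. The entropy is also at most $\frac p2\log(2\pi e\hat V)$. Thus $\hat V\ge c$ w.h.p.

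Next, $\mathbb E\,\mathrm{Tr}(\Sigma\mathbf C)=\mathbb E\,\varepsilon^\top X\langle e\rangle\le p\sqrt{dM}$. Since $\Sigma\succeq cI$ w.h.p., this gives $M\ge cV^2-o(1)$. Hence $\hat M\ge c$ w.h.p. The upper bounds follow from Section B.1.

*Normality.* Take $\vartheta=\hat\vartheta$. Put $z^0=P\langle e\rangle$, and $z^l=P(\beta^l-\langle\beta\rangle)$ for $l=1,2$. Let $x=PX^\top u$, so that $\tilde q=Pq-\sigma_qx$. By Lemma 2.1,
$$T_0:=\delta-q^\top\beta^\star=\tilde q^\top z^0+\sigma_qu^\top\varepsilon,\qquad T_l:=q^\top\beta^l-\delta=\tilde q^\top z^l+\sigma_qZ'_l .$$

The matrix $XP$ is independent of $X\mathbf 1$. Hence $x\sim N(0,dP/n)$, $u^\top\varepsilon$, $Z_1'$ and $Z_2'$ are mutually independent, and are independent of $(X\mathbf 1,\hat\vartheta,z^0,z^1,z^2)$. Also $\sigma_q^2=q_0^2/d+o_P(1)$.

Taking $q=\mathbf 1/\sqrt p$ above shows that $\mathbf 1^\top\langle e\rangle=O_P(\sqrt p)$. Together with (T1), this shows that the Gram matrix of $(z^0,z^1,z^2)/\sqrt p$ is
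$$\mathrm{Diag}(\hat M,\hat V,\hat V)+o_P(1).$$
By Lemma B.1(c) and Jensen's inequality, the squared coordinates of these vectors are uniformly integrable, in probability.

Permuting the columns of $X$ and the entries of $\beta^\star$ together preserves their joint law, and fixes $\hat\vartheta$ and $X\mathbf 1$. So, given $\hat\vartheta$, $X\mathbf 1$ and the unordered rows of $(z^0,z^1,z^2)$, those rows appear in uniformly random order.

Apply (T2) to $Pq$ and to linear combinations of the $z^l$. The terms $(Pq)^\top z^l$ are asymptotically Gaussian, with covariance $1-q_0^2$ times the Gram matrix. The terms $\sigma_qx^\top z^l$ add $\kappa q_0^2$ times the Gram matrix. Thus, under this conditioning, $(T_0,T_1,T_2)$ is asymptotically
$$N\big(0,\mathrm{Diag}(\hat\tau^2,\hat v,\hat v)\big).$$
The first coordinate gives the second limit in (b). Since $T_1$ and $T_2$ are i.i.d. given the data, the other two coordinates give
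$$\mathbb E\,\big|\langle e^{\mathrm i\theta T_1/\sqrt{\hat v}}\rangle-e^{-\theta^2/2}\big|^2\to0\quad\text{for each }\theta\in\mathbb R.$$
This is the first limit. ∎

## Appendix C. Proof of Theorem 3.2

### C.1. Reduction and notation

We have $\tilde X^\top\tilde X=\Sigma-ww^\top$, where $w=X^\top u$ satisfies
$$\|w\|^2\le L,\qquad \|w\|_\infty\le C(p^{-1/2}+\sqrt{\alpha_p}).$$
So $\tilde X$ satisfies Assumption 2.2, apart from the bound on $\|X\mathbf 1\|$. Also $\|\tilde q\|\le C$ and $\|\tilde q\|_\infty\to0$.

Until the last step we work in the reduced model of Lemma 2.1 and drop the tildes. Thus $\Sigma\mathbf 1=0$ and $q^\top\mathbf 1=0$, and we may translate $\beta^\star$ so that $m^\star=0$. Enlarge $\alpha_p$ and $T$ if necessary, so that
$$N:=p\alpha_p\ge\log p,\qquad N\alpha_p\to0,\qquad T>t^\star.$$

Put $\vartheta^\star=(a^\star,t^\star)$, $e=\gamma-\beta^\star$, $W=X^\top\varepsilon\sim N(0,\Sigma)$ and $z_i=W_i/\sqrt{d_i}$. Define
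$$\begin{aligned}\psi_i(h,\vartheta)&=\log\int e^{(W_i+h)e_i-d_ie_i^2/2}\,\mu_\vartheta(d\gamma_i)\\&=\frac{(W_i+h)^2}{2d_i}+\log f^{(d_i)}_{0,\vartheta}\Big(\beta_i^\star+\frac{W_i+h}{d_i}\Big)+\frac12\log\frac{2\pi}{d_i}.\end{aligned}$$
The superscript means that $d$ is replaced by $d_i$, and primes will denote derivatives in $h$. With $\varkappa=t+1/d_i$,
$$\log f^{(d_i)}_{0,\vartheta}(x)=-\frac{x^2}{2\varkappa}-\frac12\log(2\pi\varkappa)+\log\int e^{(ax\xi-a^2\xi^2/2)/\varkappa}\mu(d\xi).$$
On $\Theta_T$, this formula shows three things. The $x$-derivatives of order at least two are bounded. The mixed derivatives of first order in $x$ and in $(\vartheta,d_i)$ are $O(1+|x|)$. All other derivatives are polynomially bounded.

Let $\pi_\vartheta$ be the product law whose $i$th factor is proportional to the integrand of $\psi_i(0,\vartheta)$. Each exponential tilt of a factor is a shift of a bounded variable plus an independent Gaussian. After centering, these tilts are uniformly sub-Gaussian. Set
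$$\Lambda(h,\vartheta)=\sum_i\{\psi_i(h_i,\vartheta)-\psi_i(0,\vartheta^\star)\},\qquad \hat\pi_\vartheta=e^{\Lambda(0,\vartheta)}\pi_\vartheta .$$
Then
$$\int e^{h^\top e}d\hat\pi_\vartheta=e^{\Lambda(h,\vartheta)},\qquad \nu_\vartheta\propto e^{e^\top Ae/2}\hat\pi_\vartheta,\qquad F(\vartheta)\propto\int e^{e^\top Ae/2}d\hat\pi_\vartheta .$$

Let $Y_i=\beta_i^\star+z_i/\sqrt d$, and define
$$\phi_i=\frac{z_i}{\sqrt d}+\frac{s(Y_i)}d,\qquad \chi_i=\frac1d+\frac{s'(Y_i)}{d^2}-\upsilon,\qquad \mathbf D=\mathrm{Diag}(\chi).$$
These are centered Lipschitz functions of $(\beta_i^\star,z_i)$, and $\chi_i$ is bounded.

Write $\bar e_i=\psi_i'(0,\vartheta)$, $\eta=\vartheta-\vartheta^\star$ and $\mathsf p_i=C(1+|\beta_i^\star|+|z_i|)^C$. Taylor's theorem gives
$$\begin{aligned}|\bar e_i-\phi_i|+|\psi_i''(0,\vartheta)-\upsilon-\chi_i|&\le\varsigma_i:=(\|\eta\|+|d_i-d|)\,\mathsf p_i,\\ |\bar e_i-\phi_i-\dot\phi_i^\top\eta|&\le(\|\eta\|^2+|d_i-d|)\,\mathsf p_i .\end{aligned}\tag{C.1}$$
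Here $\dot\phi_i=d^{-1}\nabla_\vartheta(\log f_{0,\vartheta})'(Y_i)$, evaluated at $\vartheta^\star$.

### C.2. Moment bounds

Call a deterministic symmetric matrix $H$ *admissible* if
$$\|H\|\le C,\qquad \max_i\sum_jH_{ij}^2\le C\alpha_p,\qquad \max_i|H_{ii}|\le C\alpha_p.$$
Since $A_{ii}=0$ and $(A^2)_{ii}\le\alpha_p$, the matrix $g(A)$ is admissible whenever $g(\lambda)=c\lambda+O(\lambda^2)$ on the spectrum of $A$.

**Lemma C.1.** *Let $\mathsf a_i,\mathsf b_i$ be centered functions of $(\beta_i^\star,z_i)$. Let $v$ be deterministic and $H$ admissible.*

*(a) If $\mathsf a_i$ and $\partial_{z_i}\mathsf a_i$ are polynomially bounded, uniformly in $i$, then*
$$\|v^\top\mathsf a\|_{L^4}\le C\|v\|,\qquad \big\|\,\|H\,\mathrm{Diag}(\mathsf a)v\|\,\big\|_{L^4}\le C\sqrt{\alpha_p}\,\|v\|.$$

*(b) If $\mathsf a_i$ and $\mathsf b_i$ are uniformly Lipschitz, then*
$$\|v^\top\mathrm{Diag}(\mathsf a)H\mathsf b\|_{L^4}\le C\sqrt p\,\alpha_p\|v\|.$$

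*Proof.* (a) Given $\beta^\star$, write $z$ as a bounded linear image of a standard Gaussian vector and apply (T1). The conditional mean is a sum of independent centered terms. This proves the first bound. Applying it to each row of $H$, with Minkowski's inequality, proves the second.

(b) The squared gradient in $z$ is at most
$$C\sum_iv_i^2(H\mathsf b)_i^2+C\|H\,\mathrm{Diag}(\mathsf a)v\|^2.$$
By (a) and (T1), the fluctuation given $\beta^\star$ is $O(\sqrt{\alpha_p}\|v\|)$ in $L^4$.

Now consider the conditional mean. For $i\neq j$, the conditional covariance of $\mathsf a_i$ and $\mathsf b_j$ is $O(|A_{ij}|)$. These covariances and the diagonal terms contribute $O(\alpha_p\|v\|_1)$. What remains is an off-diagonal bilinear form in variables that are centered and independent across indices. Burkholder's inequality, applied to the parts $i<j$ and $i>j$, bounds it by $C(\sum_{i,j} v_i^2H_{ij}^2)^{1/2}\le C\sqrt{\alpha_p}\|v\|$. Finally, $\sqrt{\alpha_p}\le\sqrt p\,\alpha_p$ for large $p$. ∎

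In particular, for admissible $H$,
$$|\phi^\top H\phi|+\|H\phi\|^2=O_P(N).\tag{C.2}$$
Also, w.h.p., $\|\varsigma\|^2\le Cp\|\eta\|^2+1$ for all $\vartheta\in\Theta_T$.

### C.3. Localization

**Proposition C.2.** *For some $c>0$,*
$$p\|\hat\vartheta-\vartheta^\star\|^2+\log\mathbb E_\nu e^{c\|Ae\|^2}=O_P(N).$$

*Proof. Step 1.* We claim that there is $c_1\in(0,1)$ with the following property. For any deterministic subspace $\mathcal S$ of dimension $O(N)$, uniformly in $h\in\mathcal S$ and $\vartheta\in\Theta_T$,
$$\Lambda(h,\vartheta)\le\frac{1-c_1}{2d}\|h\|^2-c_1p\|\eta\|^2+O_P(N).\tag{C.3}$$

Since $K\le C-cm^2$ on $\mathbb R\times\Theta_T$, Assumption 2.3 gives the global bound
$$K(m,\vartheta)-K(0,\vartheta^\star)\le-c(m^2+\|\eta\|^2).$$
Replacing $d$ by $d_i$ changes the left side by at most $C|d_i-d|(|m|+m^2+\|\eta\|)$. Therefore, for small $c_1$,
$$\begin{aligned}\mathbb E\Lambda(h,\vartheta)&=\sum_i\Big\{\frac{h_i^2}{2d_i}+K^{(d_i)}\Big(-\frac{h_i}{d_i},\vartheta\Big)-K^{(d_i)}(0,\vartheta^\star)\Big\}\\&\le\frac{1-3c_1}{2d}\|h\|^2-2c_1p\|\eta\|^2+o(1).\end{aligned}$$

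By Lemma C.1(a) and the Sobolev inequality in $\vartheta$,
$$\sup_{\Theta_T}\|\nabla_\vartheta(\Lambda-\mathbb E\Lambda)(0,\vartheta)\|=O_P(\sqrt p).$$
Hence $(\Lambda-\mathbb E\Lambda)(0,\vartheta)\le c_1p\|\eta\|^2+O_P(1)$.

Let $\Gamma(h,\vartheta)$ be $\Lambda(h,\vartheta)-\Lambda(0,\vartheta)$ minus its mean. Its $i$th summand is $C|h_i|$-Lipschitz in $(\beta_i^\star,z_i)$. Use Gaussian concentration given $\beta^\star$, and then independence of the $\beta_i^\star$. This shows that $\Gamma$ is sub-Gaussian with variance proxy $C\|h\|^2$. So, for $x\ge0$,
$$\mathbb P\Big(\Gamma(h,\vartheta)>\frac{c_1}{2d}\|h\|^2+x\Big)\le e^{-c(\|h\|^2+x)}.$$
Sum this over $h$ in the integer lattice of an orthonormal basis of $\mathcal S$, and over $\vartheta$ in a $1/p$-net of $\Theta_T$. The total is at most $Cp^2C^{\dim\mathcal S}e^{-cx}$, which is small for $x=CN$. Moving $\vartheta$ off the net changes $\Gamma$ by at most $C(\|h\|^2/p+\|h\|/\sqrt p)$ w.h.p. This proves (C.3) on the lattice.

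For general $h\in\mathcal S$, round its coordinates at random to a lattice point $\tilde h$ with
$$\mathbb E\tilde h=h,\qquad \mathbb E\|\tilde h\|^2\le\|h\|^2+\dim\mathcal S.$$
Convexity of $\Lambda$ in $h$ extends (C.3) to $h$.

*Step 2.* Fix conjugate exponents $k,k'$ with $k'(1-c_1)<1$. Let $c_2>0$ be small. Let $Q$ project on the span $\mathcal S$ of the eigenvectors of $A$ with $|\lambda|>c_2$, so that $\dim\mathcal S\le N/c_2^2$.

Recall that $A\preceq(\max_id_i)I$, because $\Sigma\succeq0$. For small $c_3>0$ and large $p$, it follows that
$$\tfrac12e^\top Ae+c_3\|Ae\|^2\le\tfrac12(d+c_2)\|Qe\|^2+e^\top He,\qquad H=(\tfrac12A+c_3A^2)(I-Q).$$
The matrix $H$ is admissible, and $\|H\|\le c_2$.

Let $G$ be a standard Gaussian vector on $\mathcal S$. If $c_2$ is small enough that $k'(d+c_2)(1-c_1)<d$, then (C.3) gives
$$\int e^{k'(d+c_2)\|Qe\|^2/2}d\hat\pi_\vartheta=\mathbb E_G\,e^{\Lambda(\sqrt{k'(d+c_2)}\,G,\,\vartheta)}\le e^{O_P(N)-c_1p\|\eta\|^2}.$$

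For the other factor, expand $e$ around its mean $\bar e$ under $\pi_\vartheta$. Separate the linear and quadratic terms by Cauchy–Schwarz, and apply (T4). For $kc_2$ small,
$$\begin{aligned}\log\int e^{k\,e^\top He}d\hat\pi_\vartheta&\le\Lambda(0,\vartheta)+k\,\bar e^\top H\bar e+Ck^2\|H\bar e\|^2+O(N)\\&\le-c_1p\|\eta\|^2+Ckc_2\|\bar e-\phi\|^2+O_P(N).\end{aligned}$$
The second line uses (C.2) and (C.3), and the displayed $C$ does not depend on $c_2$. By (C.1), the right side is at most $O_P(N)-c_1p\|\eta\|^2/2$ once $c_2$ is small.

Hölder's inequality now gives, uniformly on $\Theta_T$,
$$\log\int e^{e^\top Ae/2+c_3\|Ae\|^2}d\hat\pi_\vartheta\le O_P(N)-\tfrac12c_1p\|\eta\|^2 .\tag{C.4}$$

*Step 3.* At $\vartheta^\star$, Jensen's inequality, (C.1) and (C.2) give
$$\log\int e^{e^\top Ae/2}d\hat\pi_{\vartheta^\star}\ge\tfrac12\bar e^\top A\bar e\ge-O_P(N).$$
The same lower bound holds at the maximizer $\hat\vartheta$, which lies in $\Theta_T$ w.h.p. Comparing it with (C.4) proves both claims. ∎

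### C.4. Conditional centering

From now on, $\vartheta=\hat\vartheta$, $\langle\cdot\rangle=\mathbb E_\nu$ and $h=Ae$. Given the other coordinates, $e_i$ has mean $\psi_i'(h_i)$ and variance $\mathcal V_i=\psi_i''(h_i)$. Put $\zeta_i=e_i-\psi_i'(h_i)$. All posterior moments of $\zeta_i$ are uniformly bounded.

**Lemma C.3.** *Let $b$ be any vector determined by $(\beta^\star,\varepsilon)$. Put $U=b^\top\zeta$ and $w=b-A\,\mathrm{Diag}(\mathcal V)b$.*

*(a) We have $\langle U^4\rangle\le C\|b\|^4$.*

*(b) If $\|b\|\le C$ and $\varphi',\varphi''$ are bounded, then*
$$\Big|\langle U\varphi(U)\rangle-\Big\langle\varphi'(U)\sum_ib_iq_i\mathcal V_i\Big\rangle\Big|\le C_\varphi\big(\langle\|w-q\|^2\rangle^{1/2}+\alpha_p+\|q\|_\infty\big).$$

*Proof.* Let $U^{(i)}$ be $U$ with $e_i$ replaced by its conditional mean. It does not depend on $e_i$, so
$$\langle U\varphi(U)\rangle=\sum_ib_i\big\langle\zeta_i\{\varphi(U)-\varphi(U^{(i)})\}\big\rangle.\tag{C.5}$$
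Since $\nabla_eU=w$, Taylor's theorem gives
$$U-U^{(i)}=\zeta_iw_i+O(\zeta_i^2\varrho_i),\qquad \varrho_i=\sum_jA_{ij}^2|b_j|.$$
Here $\|w\|\le C\|b\|$ and $\|\varrho\|\le\alpha_p\|b\|$.

(a) Take $\|b\|=1$ and $\varphi(x)=x^3$. By Cauchy–Schwarz in $i$,
$$\langle U^4\rangle\le C\langle(1+U^2)\,\Xi\rangle,\qquad \Xi^2=\sum_ib_i^2(1+|\zeta_i|)^{14}.$$
Since $\langle\Xi^2\rangle\le C$, we get $\langle U^4\rangle\le C+C\langle U^4\rangle^{1/2}$.

(b) In (C.5), replace $\varphi(U)-\varphi(U^{(i)})$ by $\zeta_iq_i\varphi'(U^{(i)})$. Then replace $\zeta_i^2$ by its conditional mean $\mathcal V_i$, and finally replace $U^{(i)}$ by $U$. The total error is at most
$$C_\varphi\sum_i|b_i|\big\langle(1+|\zeta_i|)^3(|w_i-q_i|+\varrho_i+q_i^2)\big\rangle.$$
Cauchy–Schwarz gives the claim. ∎

### C.5. Completion of the proof

*Linearization.* By Proposition C.2 and (C.1),
$$\|\eta\|=O_P(\sqrt{\alpha_p}),\qquad \langle\|h\|^8\rangle=O_P(N^4),\qquad \|\varsigma\|=O_P(\sqrt N),\qquad \|\varsigma\|_4=o_P(1).$$
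Expanding $\psi_i'(h_i)$ gives
$$e=\zeta+\bar e+\upsilon h+\mathbf Dh+\mathcal E,\qquad |\mathcal E_i|\le C|h_i|\min(1,|h_i|+\varsigma_i).$$

By Lemma 2.3(b), $R=(I-\upsilon A)^{-1}$ has bounded norm, and $B=AR$ is admissible. Let $b=Rq$. Then $b=q+\upsilon Ab$, so $\|b\|_\infty\to0$. With
$$x=\zeta+\phi+(\bar e-\phi)+\mathbf Dh+\mathcal E,$$
we have $h=Bx$ and $q^\top e=b^\top x$. We bound the terms of $x$ in turn.

(i) Lemmas C.3(a) and C.1(a), applied to the rows of $B$, give
$$\langle\|B\zeta\|_4^4\rangle+\|B\phi\|_4^4=O_P(p\alpha_p^2)=o_P(1).$$

(ii) Since $\Sigma\mathbf 1=0$, we have $\|A\mathbf 1-d\mathbf 1\|\to0$. Hence $\|R\mathbf 1-\mathbf 1/(1-d\upsilon)\|\to0$. It follows that $b^\top\mathbf 1\to0$ and $\|B\mathbf 1\|_4=O(p^{1/4})$.

In (C.1), split $\dot\phi_i$ into its mean, which does not depend on $i$, and a centered part. The second-order remainder has Euclidean norm $o_P(1)$. Applying Lemma C.1(a) to the centered part gives
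$$|b^\top(\bar e-\phi)|+\|B(\bar e-\phi)\|_4=o_P(1).$$

(iii) The vector $x'=x-\zeta-\phi$ satisfies $\langle\|x'\|^4\rangle=O_P(N^2)$. For any $v$,
$$v^\top\mathbf Dh=(B\mathbf Dv)^\top(\zeta+x')+v^\top\mathbf DB\phi.$$
By Lemma C.3(a),
$$\langle(v^\top\mathbf Dh)^4\rangle^{1/4}\le O_P(1)\sqrt N\,\|B\mathbf Dv\|+|v^\top\mathbf DB\phi|,$$
where the $O_P(1)$ factor is free of $v$. For deterministic $v$, Lemma C.1 bounds both $\sqrt N\|B\mathbf Dv\|$ and $v^\top\mathbf DB\phi$ in $L^4$ by $C\sqrt p\,\alpha_p\|v\|$. Taking $v=b$, and then summing over the rows of $B$, gives
$$\langle(b^\top\mathbf Dh)^4\rangle+\langle\|B\mathbf Dh\|_4^4\rangle=o_P(1).$$

(iv) The $\ell_1\to\ell_2$ and $\ell_2\to\ell_\infty$ norms of $B$ are at most $C\sqrt{\alpha_p}$. By the Riesz–Thorin theorem, so is its $\ell_{4/3}\to\ell_4$ norm. Hölder's inequality then gives
$$\|B\mathcal E\|_4\le C\sqrt{\alpha_p}\,(\|h\|+\|\varsigma\|)\,\|h\|_4.$$
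For small $c_4$, this is w.h.p. at most $\|h\|_4/2$ on the set $\{\|h\|^2\le c_4/\alpha_p\}$. By Proposition C.2 and $N\alpha_p\to0$, the complement of this set has posterior probability at most $e^{-c\sqrt p}$ w.h.p. It therefore contributes $o_P(1)$ to $\langle\|h\|_4^4\rangle$.

Combining (i)–(iv) in $h=Bx$ gives $\langle\|h\|_4^4\rangle=o_P(1)$. Also
$$|b^\top\mathcal E|\le C\|h\|_4(\|h\|_4+\|\varsigma\|_4).$$
We conclude that
$$\big\langle(q^\top e-b^\top\zeta-b^\top\phi)^2\big\rangle=o_P(1).\tag{C.6}$$

*The posterior law.* We have $\mathcal V_i=\upsilon+\chi_i+O(|h_i|+\varsigma_i)$ and $b-\upsilon Ab=q$. Hence
$$\|w-q\|\le\|A\mathbf Db\|+C(\|h\|_4+\|\varsigma\|_4).$$
By Lemma C.1(a), this is $o_P(1)$ in $L^2(\nu)$. Similarly, $\sum_ib_iq_i\mathcal V_i=\upsilon q^\top Rq+o_P(1)$ in $L^1(\nu)$.

Apply Lemma C.3(b) with $\varphi(x)=e^{\mathrm i\theta x}$. The characteristic function $\Psi$ of $b^\top\zeta$ satisfies
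$$\Psi'(\theta)=-\theta\,(\upsilon q^\top Rq)\,\Psi(\theta)+o_P(1),$$
locally uniformly in $\theta$. So $b^\top\zeta$ is asymptotically $N(0,\upsilon q^\top Rq)$ under $\nu$.

*The posterior mean.* Since $\langle\zeta\rangle=0$, (C.6) gives $\langle q^\top e\rangle=b^\top\phi+o_P(1)$. The Hessian of $b^\top\phi$ in $z$ has norm $O(\|b\|_\infty)$, and its gradient is bounded. By (T3), $b^\top\phi$ is asymptotically normal given $\beta^\star$. This is trivially so if its conditional variance tends to zero.

Put $\bar\chi_i=\mathbb E[\chi_i\mid\beta^\star]$. Since $\partial_{z_i}\phi_i=\sqrt d\,(\upsilon+\chi_i)$, a Hermite expansion gives, for $i\ne j$,
$$\mathrm{Cov}(\phi_i,\phi_j\mid\beta^\star)=-\frac{d\,A_{ij}}{\sqrt{d_id_j}}(\upsilon+\bar\chi_i)(\upsilon+\bar\chi_j)+O(A_{ij}^2).$$
By Lemma C.1(a), $\|A\,\mathrm{Diag}(\bar\chi)b\|=o_P(1)$. So the conditional variance of $b^\top\phi$ is
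$$\|b\|^2\,\mathbb E\,\mathrm{Var}(\phi_1\mid\beta_1^\star)-\upsilon^2b^\top Ab+o_P(1).$$
The conditional mean satisfies the Lindeberg CLT. Therefore $b^\top\phi$ is asymptotically centered normal, with variance
$$(\upsilon+\Delta)\|b\|^2-\upsilon^2b^\top Ab=\upsilon q^\top Rq+\Delta\|b\|^2 .$$

*Undoing the reduction.* Restore the tildes, and let $\tilde\Sigma=\tilde X^\top\tilde X$. In operator norm, $\upsilon R=(\tilde\Sigma+\rho I)^{-1}+o(1)$. In Lemma 2.1, the independent terms $\sigma_qZ'$ and $\sigma_qu^\top\varepsilon$ add $\sigma_q^2$ to the posterior variance and the sampling variance, respectively.

Now apply Lemma 2.1 with the prior $\gamma\sim N(0,I/\rho)$, for which the posterior covariance of $\beta$ is $(\Sigma+\rho P)^{-1}$. Computing $\mathrm{Var}(q^\top\beta)$ and $\mathrm{Cov}(P\beta,q^\top\beta)$ in two ways gives
$$\tilde q^\top(\tilde\Sigma+\rho I)^{-1}\tilde q+\sigma_q^2=v_p,\qquad (\tilde\Sigma+\rho I)^{-1}\tilde q=P(\Sigma+\rho P)^{-1}q .$$
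These identities yield the stated variances, and also show that $v_p\le C$. Finally, $v_p\ge1/(L+\rho)$. ∎

## Appendix D. Proofs for Section 4

*Proof of Corollary 4.1.* By the posterior CLTs, the endpoints of $\mathcal I$ are $\delta\pm c_{\alpha/2}\sqrt v+o_P(1)$, with $v=\hat v$ or $v=v_p$. The coverage statements follow from the CLTs for $\delta-q^\top\beta^\star$, together with Theorem 3.1(a) and Lemma 2.3(a). The length bounds follow from Theorem 3.1(c) and Lemma 2.3(c). ∎

*Proof of Theorem 4.2.* Write $f=f_{\theta_0}$, $\pi=\pi_{\theta_0}$ and $s=f'/f$, and let $\mathsf S_j=\partial_{\theta_j}\log f_{\theta_0}$. Put $\mathsf H=f''/f$ in case (a), and $\mathsf H=s$ in case (b). For a polynomially bounded function $\mathsf h$, let $\bar{\mathsf h}(x)=\mathbb E\,\mathsf h(x+Z/\sqrt d)$, which is real analytic.

We claim that $\bar{\mathsf H}$ is not in the span of $1,\bar{\mathsf S}_1,\dots,\bar{\mathsf S}_k$ in $L^1(\pi)$. Otherwise a linear relation would hold on the support of $\pi$, and hence on $\mathbb R$ by analyticity. Gaussian convolution is injective on polynomially bounded functions, so
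$$\mathsf H=c_0+\sum_jc_j\mathsf S_j.$$
Integrating against $f$ gives $c_0=0$. Then $\mathsf Hf\in\mathcal T$, contrary to the hypothesis.

By the Hahn–Banach theorem, there is a bounded $g$ with
$$\int g\,d\pi=0,\qquad \int g\,\bar{\mathsf S}_j\,d\pi=0\ \text{ for all }j,\qquad \int g\,\bar{\mathsf H}\,d\pi=1.$$

Under $(1+\epsilon g)\pi$, the expected log-likelihood has the form $K_0+\epsilon K_1$. Here
$$K_0(\theta)\le K_0(\theta_0)-c\|\theta-\theta_0\|^2,\qquad \nabla K_1(\theta_0)=0.$$
For small $\epsilon$, its unique maximizer is therefore $\theta_0$. The uniform law of large numbers gives $\hat\theta\to\theta_0$ in probability.

The fitted posterior is a product measure with polynomially bounded cumulants. By Lyapunov's CLT, $q^\top\beta-\delta$ is asymptotically $N(0,\upsilon)$ under it, where $\upsilon=1/d+\mathbb Es'(Y)/d^2>0$.

The coordinatewise errors of the posterior mean are exchangeable, and their empirical fourth moments are bounded in probability. Their empirical mean and variance converge to those of $\phi=Z/\sqrt d+s(Y)/d$.

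In case (a), (T2) gives $\delta-q^\top\beta^\star\xrightarrow{d} N(0,\mathrm{Var}\,\phi)$ for delocalized contrasts. By (1.2),
$$\mathrm{Var}\,\phi-\upsilon=d^{-2}\{\mathbb E\,\mathsf H(Y)-(\mathbb Es(Y))^2\}=d^{-2}\{\epsilon-O(\epsilon^2)\}>0.$$
So the limiting coverage is below $1-\alpha$.

In case (b), $\delta-q^\top\beta^\star=\sqrt p\,(\epsilon/d+o_P(1))$, while the interval has bounded length. So the coverage tends to zero. ∎
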